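# Relaxed Quasiconvex Functions Need Not Be Linear Combinations of Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A weakly convex function is a convex function minus a quadratic. We show that the relaxed quasiconvex functions of Bai and Hadjisavvas have no analogous decomposition. For every $n\ge2$ and every concave modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\to0$, we construct a relaxed quasiconvex function of class $C^{1,\omega}$ on $\mathbb R^n$ with the following property: no strictly increasing transform of it is, on any ball, a linear combination, or even a $C^{1,1}$ function, of finitely many quasiconvex functions. The conditions on $n$ and $\omega$ are both necessary. Series of quasiconvex functions that converge absolutely in the supremum norm do not suffice either. Here we obtain $C^{1,\alpha}$ examples for $\alpha<1/4$ if $n=2$, for $\alpha<1/2$ if $n=3,4$, and in the optimal range $\alpha<1$ if $n\ge5$. On the other hand, every real-valued relaxed $\mu$ quasiconvex function on a Hilbert space has the form $h(x,\|x\|^2)$, where $h$ is quasiconvex on the solid paraboloid and $4\mu$-Lipschitz in its last variable.

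**Keywords** Relaxed quasiconvex functions · Relaxed $\mu$ quasimonotone operators · Differences of quasiconvex functions · Superpositions

## 1 Introduction

Let $X$ be a real Hilbert space, let $\mu>0$, and let $\partial$ be the Clarke–Rockafellar subdifferential. Bai and Hadjisavvas [1] call a l.s.c. function $f$ on $X$ *relaxed $\mu$ quasiconvex* if

$$x^*\in\partial f(x),\ \langle x^*,y-x\rangle>0\ \Longrightarrow\ f(z)\le f(y)+\mu\|y-z\|\,\|y-x\|\quad\forall z\in[x,y].\tag{1}$$

Propositions 3.1 and 3.2 of [1] characterize these functions by the *relaxed $\mu$ quasimonotonicity* of $\partial f$: for $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$,

$$\langle x^*,y-x\rangle>0\ \Longrightarrow\ \langle y^*,y-x\rangle\ge-\mu\|y-x\|^2.\tag{2}$$

The corresponding characterization for relaxed monotonicity says more. The inequality $\langle y^*-x^*,y-x\rangle\ge-\mu\|y-x\|^2$ holds exactly when $f+\frac\mu2\|\cdot\|^2$ is convex, so that $f$ is weakly convex in the sense of Vial [2]. In particular, $f$ is a difference of convex functions. It is natural to ask whether the characterization in [1] can be improved in the same way. Is a relaxed quasiconvex function a smooth perturbation of a quasiconvex function, or at least a linear combination of such functions?

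The existence theorem of [1] was refined in [3], and related weakenings of quasiconvexity were studied recently in [4, 5]. We know of no earlier treatment of the decomposition question. Since de Finetti [6] and Fenchel [7], it is known that a quasiconvex function need not be an increasing transform of a convex one. Quasiconvex functions on $\mathbb R^n$ are differentiable almost everywhere [8], so their linear span omits some continuous functions, but this gives no Lipschitz example. The nonrepresentability theorems of Vitushkin and Khenkin [9] concern superpositions with smooth inner functions fixed in advance. In our question the quasiconvex functions may depend on $f$ and may be discontinuous.

In Sect. 2 we answer the question negatively, even when nonlinear combinations and increasing transforms are allowed, and we find the exact dimension and smoothness at which counterexamples exist. Section 3 treats infinite sums. Section 4 shows that a reduction to quasiconvexity becomes possible with one additional variable.

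We now set up the notation. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. We write $f\in C^{1,\omega}(\mathbb R^n)$ if on each ball $\|\nabla f(z)-\nabla f(w)\|\le C\omega(\|z-w\|)$ for some $C$. The choice $\omega(t)=t^\alpha$ gives $C^{1,\alpha}$. Balls are open, $|E|$ is the Lebesgue measure of $E$, and the constant $C$ may change from line to line.

**Definition 1.1** Let $F$ be a real function on a ball $B\subseteq\mathbb R^n$.

(i) $F$ is a *superposition* on $B$ if $F=\Phi(q_1,\dots,q_N)$ for some $N$, some $\Phi\in C^{1,1}(\mathbb R^N)$ and some quasiconvex functions $q_i:B\to\mathbb R$.

(ii) $F$ is a *mixture* on $B$ if $F(z)=\int q(z,s)\,d\nu(s)$, where $\nu$ is a finite signed measure, $q$ is jointly measurable, $|q|\le1$, and each $q(\cdot,s)$ is quasiconvex on $B$.

Superpositions include all polynomials in quasiconvex functions. Since the coordinates are quasiconvex, they also include all $C^{1,1}$ perturbations of these. Mixtures include all series $\sum c_jq_j$ with $q_j$ quasiconvex and $\sum|c_j|\sup|q_j|<\infty$.

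Both of our constructions use the next two lemmas.

**Lemma 1.1** *Let $f\in C^1(\mathbb R^n)$ satisfy $\nabla f=\rho V$, where $\rho$ is a bounded positive function and $V$ is a Lipschitz vector field. Then $cf$ is relaxed $\mu$ quasiconvex for all small $c>0$.*

*Proof* Let $\rho\le M$, and let $L$ be a Lipschitz constant of $V$. If $\langle\nabla f(z),w-z\rangle>0$, then $\langle V(w),w-z\rangle\ge-L\|w-z\|^2$. Thus $c\nabla f$ satisfies (2) when $cML\le\mu$, and [1, Proposition 3.1] gives (1). □

Given a modulus $\omega$ and numbers $\lambda_1\ge4$, $\lambda_{k+1}\ge2\lambda_k$, put

$$a_k=2^{-k-1}\omega(1/\lambda_k),\qquad\theta(u)=\sum_{k\ge1}\frac{a_k}{\lambda_k}\sin(\lambda_ku).\tag{3}$$

**Lemma 1.2** *We have $|\theta|\le1/2$, $|\theta'|\le1/2$ and $|\theta'(u)-\theta'(v)|\le\omega(|u-v|)$. If $\chi\in C_c^\infty(\mathbb R)$ and $\int\chi=1$, then*

$$\int\theta(u)\chi(u)e^{i\lambda_ku}\,du=\frac{ia_k}{2\lambda_k}+O(\lambda_k^{-3}).\tag{4}$$

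*If $a_k\lambda_k\to\infty$, then $\theta'$ has bounded variation on no open interval.*

*Proof* The first two bounds follow from $\sum a_k\le1/2$. Monotonicity and concavity of $\omega$ give $a_k\min\{2,\lambda_kt\}\le2^{-k}\omega(t)$, which yields the third.

In the expansion of $\theta(u)e^{i\lambda_ku}$, the constant term is $ia_k/(2\lambda_k)$, and all other frequencies have absolute value at least $\lambda_k/2$. The rapid decay of $\hat\chi$ gives (4). If $\theta'$ had bounded variation on an open interval containing the support of $\chi$, two integrations by parts would bound the integral in (4) by $C\lambda_k^{-2}$. □

## 2 Finite Superpositions

Assume that $\omega(t)/t\to\infty$ as $t\to0$. Choose the $\lambda_k$ so that $a_k\lambda_k\to\infty$.

Let $\gamma\in C^1(\mathbb R)$ have a bounded Lipschitz derivative such that $\gamma''=\pm1$ almost everywhere, each sign occurring on a set of positive measure in every interval. To obtain it, choose such a sign function on $[0,1)$, extend it by $\gamma''(x+1)=-\gamma''(x)$, and integrate twice. Put

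$$Y(x,u)=u+\gamma(x)+\theta(u)\sin x.$$

Since $Y_u=1+\theta'(u)\sin x\in[1/2,3/2]$, the equation

$$y=Y(x,f(x,y))\tag{5}$$

defines a $C^1$ function $f$ on $\mathbb R^2$. Its level curve through $(x,y)$ has slope

$$p(x,y)=\gamma'(x)+\theta(f(x,y))\cos x,$$

and

$$\nabla f=f_y\,(-p,1),\qquad f_y=\frac1{1+\theta'(f)\sin x}\in[2/3,2].\tag{6}$$

As $p$ is bounded, $f$ is Lipschitz, and hence so is $p$. Therefore $f\in C^{1,\omega}(\mathbb R^2)$, and Lemma 1.1 applies to $f$.

The term $\gamma$ prevents convex curves from following the level curves of $f$. This has the following consequence.

**Lemma 2.1** *Let $q$ be a real quasiconvex function on a disc $B$. There exist a disc $B'\subseteq B$, an open interval $A\supseteq p(B')$ and a sign $\sigma$ such that, on $B'$, the function $\sigma q$ is bounded and nondecreasing in every direction $(1,a)$, $a\in A$.*

*Proof* The function $q$ is bounded above on every polygon in $B$, so some of the sets $Z_t=\{q\le t\}$ have nonempty interior.

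Suppose first that all such sets equal $B$, and let $t_0$ be the infimum of the corresponding levels. Then $q\le t_0$. The convex set $\{q<t_0\}$ contains no triangle, so it lies in a line. Thus $q$ is constant on a smaller disc, and we may take $A=\mathbb R$.

Otherwise, fix a set $Z=Z_t\ne B$ with nonempty interior. Then $B\cap\partial Z$ contains an open arc which is either a vertical segment or the graph of a convex or concave function $b$. We claim that, for some $w$ on this arc, the line through $w$ with slope $p(w)$ meets $\operatorname{int}Z$.

This is clear for a vertical segment. If it fails for a graph, all these lines support $Z$. As $p$ is continuous, $b$ is then $C^1$ with $b'(x)=p(x,b(x))$. By (6), $f$ has a constant value $u$ on the graph. Consequently $b'=\gamma'+\theta(u)\cos x$. Since $|\theta(u)|<1$, the derivative of this function takes both signs on sets of positive measure. This contradicts the monotonicity of $b'$ and proves the claim.

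We thus have $w-s(1,p(w))\in\operatorname{int}Z$ for some $s\ne0$. After moving $w$ slightly, we may also assume $w\notin\overline Z$. Choose an open interval $A\ni p(w)$ and a disc $B'\ni w$, with closure in $B\setminus\overline Z$, such that $p(B')\subseteq A$ and

$$z-s(1,a)\in Z\qquad\text{for all }z\in B',\ a\in A.$$

On $B'$, the function $q$ is bounded above and exceeds $t$. Suppose that $z$ and $z'=z+rs(1,a)$ lie in $B'$, where $r>0$. Then $z\in[z-s(1,a),z']$, so $q(z)\le\max\{t,q(z')\}=q(z')$. Take $\sigma=\operatorname{sign}s$. □

We next show that, where all the $q_i$ are monotone in this sense, averaging along the level curves of $f$ gains one derivative. The proof approximates by step functions and estimates the interaction of their jumps, in the spirit of Glimm's method for conservation laws [10]. For $\chi\in C_c^\infty(\mathbb R)$ and $|v|<1$, write

$$m_\chi(v)=\int\frac{\chi(x)}{1+v\sin x}\,dx.$$

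**Proposition 2.1** *Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing, and suppose that $\psi\circ f$ is a superposition on some disc. Then there are open intervals $I,U$ such that, for every $\chi\in C_c^\infty(I)$, the measure $m_\chi(\theta'(u))\,d\psi(u)$ has a density of bounded variation on $U$.*

*Proof* Write $F=\psi\circ f=\Phi(q_1,\dots,q_N)$.

*Step 1: localization.* Apply Lemma 2.1 successively to $q_1,\dots,q_N$, obtaining signs $\sigma_i$ and nested discs. Let $z_0$ be the center of the last disc. Put $g_i=\sigma_iq_i$ and absorb the signs into $\Phi$.

Replace the coordinate $y$ by $y-p(z_0)x$, keeping the notation $f$ and $Y$. This preserves quasiconvexity, $Y_u$ and $f_y$, and it subtracts $p(z_0)$ from all slopes. For some $\eta\in(0,1)$, every $g_i$ is now bounded and nondecreasing near $z_0$ in all directions $(1,a)$ with $|a|\le\eta$.

Take a small open square $S=I\times I'$ centered at $z_0$ on which this holds. If $S$ is small enough, there are open intervals $I_1\supset\overline I$ and $U\ni f(z_0)$ such that

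$$Y(x,u)\in I',\qquad|Y_x(x,u)|\le\eta/2\qquad\text{on }I_1\times U.\tag{7}$$

For each $i$ and $t$, define

$$c(y)=\sup\big(\{\inf I\}\cup\{x\in I:g_i(x,y)\le t\}\big),\qquad y\in I'.$$

Off the graph $x=c(y)$, the conditions $g_i>t$ and $x>c(y)$ are equivalent in $S$. Monotonicity in the directions $(1,\pm\eta)$ shows that $c$ is $1/\eta$-Lipschitz.

One of the sets $\{g_i\le t\}\cap S$ and $\{g_i>t\}\cap S$ is convex. Hence $c$ is concave or convex on an interval and constant outside it. It follows that

$$\sup|c'|\le1/\eta,\qquad\operatorname{Var}c'\le4/\eta.\tag{8}$$

*Step 2: approximation.* Use levels $t$ spaced by $\varepsilon$. Up to an error of at most $\varepsilon$ almost everywhere, each $g_i$ is a constant plus a sum of $O(1/\varepsilon)$ functions $\varepsilon\mathbf 1_{\{x>c(y)\}}$.

Replace each $c$ by a polygonal interpolant, which still satisfies (8), and add a small generic constant to it. Then no three graphs have a common point. Any two graphs meet in finitely many points, none of them a vertex, and they cross there with different slopes.

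Let $F_\varepsilon$ be the result of applying $\Phi$ to these approximations of the $g_i$. With sufficiently fine interpolation and small shifts, $F_\varepsilon\to F$ in $L^1(S)$. All constants below are independent of $\varepsilon$.

Let $\Delta_c$ be the jump of $F_\varepsilon$ from left to right across the graph of $c$. It is piecewise constant along the graph, and $|\Delta_c|\le C\varepsilon$. For $T\in C_c(S)$, the distributional derivative satisfies

$$\int T\,d(\partial_yF_\varepsilon)=-\sum_c\int\Delta_c\,c'(y)\,T(c(y),y)\,dy.\tag{9}$$

These measures have uniformly bounded mass, so they converge weakly\* to $\partial_yF$.

By (7) and (8), for $u\in U$ the curve $\{(x,Y(x,u)):x\in I_1\}$ meets the graph of $c$ in exactly one point $(x_c(u),y_c(u))$. Both coordinates are uniformly Lipschitz in $u$. The second is increasing, because $du=f_y(1-c'Y_x)\,dy$ along the graph.

Take $T=\xi(f)\chi(x)f_y$ with $\xi\in C_c(U)$. The right side of (9) becomes $\int\xi Q_\varepsilon\,du$, where

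$$Q_\varepsilon=-\sum_c\Delta_c\,r_c,\qquad r_c(u)=\frac{\chi(x_c)\,c'(y_c)}{1-c'(y_c)Y_x(x_c,u)}.$$

*Step 3: the variation of $Q_\varepsilon$.* The denominators are at least $1/2$, and $Y_x$ is Lipschitz in $(x,u)$. By (8), $\sup|r_c|+\operatorname{Var}r_c\le C$. There are $O(1/\varepsilon)$ curves, so $|Q_\varepsilon|\le C$. For the same reason, the changes of the $r_c$ contribute at most $C$ to $\operatorname{Var}Q_\varepsilon$.

The jumps $\Delta_c$ change only at crossings. Suppose that a curve $c$ belonging to $g_i$ crosses a curve $d$ belonging to $g_j$. The sum $\Delta_c+\Delta_d$ is unchanged, and $\Delta_c$ changes by

$$\pm\big[\Phi(v+\varepsilon e_i+\varepsilon e_j)-\Phi(v+\varepsilon e_i)-\Phi(v+\varepsilon e_j)+\Phi(v)\big]=O(\varepsilon^2),$$

where $v$ lies in a fixed bounded set. At the crossing, $|r_c-r_d|\le C|c'-d'|$. Thus the crossing contributes at most $C\varepsilon^2|c'-d'|$ to $\operatorname{Var}Q_\varepsilon$.

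At successive crossings of the same two curves, the sign of $c'-d'$ alternates. Therefore

$$\sum_{\text{crossings of }c,d}|c'-d'|\le\sup|c'-d'|+\operatorname{Var}(c'-d')\le10/\eta.$$

There are $O(\varepsilon^{-2})$ pairs of curves, so $\operatorname{Var}Q_\varepsilon\le C$.

*Step 4: passage to the limit.* By Helly's selection theorem, a subsequence of $Q_\varepsilon$ converges boundedly to a function $Q$ of bounded variation. Computing $\partial_yF$ on vertical lines, where $F(x,Y(x,u))=\psi(u)$, we obtain

$$\int\xi Q\,du=\int T\,d(\partial_yF)=\iint\frac{\xi(u)\chi(x)}{Y_u(x,u)}\,d\psi(u)\,dx=\int\xi(u)\,m_\chi(\theta'(u))\,d\psi(u).$$

This holds for every $\xi\in C_c(U)$, so $Q$ is the required density. □

We can now prove the main result.

**Theorem 2.1** *Let $n\ge2$ and $\mu>0$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. There exists a Lipschitz, relaxed $\mu$ quasiconvex function $f\in C^{1,\omega}(\mathbb R^n)$ without critical points such that, for every strictly increasing $\psi:\mathbb R\to\mathbb R$, the function $\psi\circ f$ is a superposition on no ball.*

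*Proof* Superpositions restrict to superpositions on planes, so we may assume $n=2$ and add dummy variables afterwards. By Lemma 1.1, it suffices to prove the last assertion for the function defined by (5).

Suppose that $\psi\circ f$ is a superposition on a disc, and take $I,U$ from Proposition 2.1. Fix a nonzero, nonnegative $\chi_1\in C_c^\infty(I)$ and put $\chi_2=\chi_1\sin x$. Let $Q_1,Q_2$ be the corresponding densities.

Since $\psi$ is strictly increasing, $Q_1>0$ on a set of positive measure. This set contains a continuity point of $Q_1$, so $Q_1$ has a positive lower bound on an open interval $U'\subseteq U$. With $R=m_{\chi_2}/m_{\chi_1}$, we have

$$R(\theta'(u))=Q_2(u)/Q_1(u)\qquad\text{for almost every }u\in U'.$$

Hence the continuous function $R\circ\theta'$ has bounded variation on $U'$.

Differentiation gives

$$R'(v)=-\operatorname{Cov}\Big(\sin x,\ \frac{\sin x}{1+v\sin x}\Big),$$

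where $x$ has probability density proportional to $\chi_1(x)/(1+v\sin x)$. The covariance is positive, because $s\mapsto s/(1+vs)$ is strictly increasing on $[-1,1]$. So the restriction of $R$ to $[-1/2,1/2]$ has a Lipschitz inverse. It follows that $\theta'$ has bounded variation on $U'$, contrary to Lemma 1.2. □

Neither assumption can be weakened. If $n=1$, every $C^1$ function is a difference of two monotone, hence quasiconvex, functions. If $\omega(t)/t$ does not tend to infinity, it is bounded by concavity. Every $f\in C^{1,\omega}$ is then, on each ball, the difference of the convex functions $f+C\|\cdot\|^2$ and $C\|\cdot\|^2$.

## 3 Infinite Sums

The localization in Sect. 2 handles only finitely many quasiconvex functions. For mixtures we use instead an estimate that is uniform over all convex sets. For small $t>0$, put

$$\beta_n(t)=\begin{cases}t^{1/4},&n=2,\\ t^{1/2},&n=3,4,\\ t\log(1/t),&n=5,6,\\ t,&n\ge7.\end{cases}$$

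Let $G:\mathbb R^{n-1}\to\mathbb R$ have a Lipschitz gradient, let $\theta$ be as in (3), and define

$$g(x,y)=y-G(x),\qquad f=g+\theta\circ g.\tag{10}$$

Then $\nabla f=(1+\theta'(g))\nabla g$. Hence $f\in C^{1,\omega}(\mathbb R^n)$ has no critical points, and Lemma 1.1 applies to it.

For a bounded open convex set $E\subseteq\mathbb R^{n-1}$, let

$$\kappa(E,\lambda)=\sup\Big|\int_De^{i\tau(h-G)}\,dx\Big|.$$

The supremum is over all $\tau\in[\lambda/2,2\lambda]$, all open convex sets $D\subseteq E$, and all bounded convex or concave functions $h$ on $D$.

**Lemma 3.1** *Suppose that the function $f$ in (10) is a mixture on some ball. Then there are a ball $E_0\subseteq\mathbb R^{n-1}$ of radius at most one and a constant $C$ such that*

$$|E|\,a_k\le C\big(\kappa(E,\lambda_k)+\lambda_k^{-2}\big)\tag{11}$$

*for all $k$ and all open convex sets $E\subseteq E_0$.*

*Proof* Choose $E_0$ and open intervals $U,J$ such that $G(E_0)+U\subseteq J$ and $E_0\times J$ lies in the given ball. Fix $\chi\in C_c^\infty(U)$ with $\int\chi=1$. Put $\lambda=\lambda_k$, $\kappa=\kappa(E,\lambda)$ and $w=\chi(g)e^{i\lambda g}$. By (4),

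$$\int_{E\times J}fw=|E|\Big(\frac{ia_k}{2\lambda}+O(\lambda^{-3})\Big).\tag{12}$$

Up to a null set, a convex set $Z\subseteq E\times J$ is the region between a convex and a concave graph over an open convex set. Integration in $y$ gives $|\int_Ze^{i\tau g}|\le4\kappa/\lambda$ for $\tau\in[\lambda/2,2\lambda]$.

Write $\chi(u)=\int\tilde\chi(s)e^{isu}\,ds$ with $\tilde\chi$ rapidly decreasing. Use the last bound for $|s|\le\lambda/2$ and the trivial bound otherwise. This gives

$$\Big|\int_Zw\Big|\le C(\kappa/\lambda+\lambda^{-3}).$$

A quasiconvex function with $|q|\le1$ equals $1-\int_{-1}^1\mathbf 1_{\{q\le t\}}\,dt$, and its sublevel sets are convex. By Fubini's theorem, the same estimate therefore holds for $\int_{E\times J}qw$, and then for $\int_{E\times J}fw$, with a larger constant. Comparison with (12) gives (11). □

The next two lemmas bound $\kappa$. The first is an estimate for a convex phase in terms of its sublevel sets, of a kind familiar from [11]. We include a proof, since our phases are not smooth.

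**Lemma 3.2** *Let $j\in\{1,2,3\}$, and let $D\subseteq\mathbb R^j$ be open and convex with diameter at most two. Let $P$ be bounded on $D$, with $P-\frac12\|\cdot\|^2$ convex. Then, with an absolute constant $C$,*

$$\Big|\int_De^{i\tau P}\Big|\le C\beta_{2j+1}(1/\tau)\qquad\text{for all }\tau\ge2.$$

*Proof* We may assume $\inf P=0$. By the midpoint inequality for strong convexity, $\{P<t\}$ has diameter at most $\sqrt{8t}$. Its volume therefore satisfies $V(t)\le C\min\{t^{j/2},1\}$.

By the Brunn–Minkowski inequality, $W=V^{1/j}$ is concave on $(0,\infty)$. So $W'$ is nonincreasing and $0\le W'(t)\le W(t)/t$. Since $V'=jW^{j-1}W'$ is a product of monotone functions, its supremum and its variation on $[t,2t]$ are at most $C\min\{t^{j/2-1},t^{-1}\}$.

Now $\int_De^{i\tau P}=\int_0^\infty e^{i\tau t}V'(t)\,dt$. The interval $[0,1/\tau]$ contributes at most $C\tau^{-j/2}$. By integration by parts, $[t,2t]$ contributes at most $C\tau^{-1}\min\{t^{j/2-1},t^{-1}\}$. Summing over $t=2^l/\tau$, $l\ge0$, gives the result. □

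**Lemma 3.3** *Let $n=2$, $\lambda\ge4$ and $\ell=\lambda^{-1/4}$. Suppose that an interval $E$ of length at most one is divided into pieces of length $\ell$, on which $G''$ is alternately $1/2$ and $-1/2$. Then $\kappa(E,\lambda)\le C\lambda^{-1/4}$, with an absolute constant $C$.*

*Proof* By approximation we may assume that $h$ is smooth. Subtracting the same linear function from $G$ and $h$, we may also assume $0\le G'\le\ell/2$ on $E$. Put $P=h-G$. On a subinterval of a piece where $P'$ is bounded away from zero, integration by parts gives

$$\Big|\int e^{i\tau P}\Big|\le\frac1\tau\Big(\frac2{\inf|P'|}+\int\frac{|h''|+|G''|}{P'^2}\Big).\tag{13}$$

Consider the part of the $l$th piece that lies in $D$. As $h'$ is monotone, the set where $|h'|\ge\ell$ consists of at most two intervals. There $|P'|\ge|h'|/2$, and (13) gives $O(1/(\tau\ell))$.

On the remaining interval, let $v_l$ be the oscillation of $h'$ and let $b$ be one of its values. Monotonicity gives $\sum_lv_l\le2\ell$. Put $r=v_l+\tau^{-1/2}$. The set where $|G'-b|\le2r$ is an interval of length at most $8r$. Outside it, $|P'|\ge|G'-b|/2\ge r$, and (13) gives $O(1/(\tau r))$. This part of the piece thus contributes $O(v_l+\tau^{-1/2})$.

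Summing over at most $1/\ell$ pieces, we get $O(\ell+\tau^{-1/2}\ell^{-1}+\tau^{-1}\ell^{-2})=O(\lambda^{-1/4})$. □

**Theorem 3.1** *Let $n\ge2$ and $\mu>0$, and let $\omega$ be a modulus with $\omega(t)/\beta_n(t)\to\infty$ as $t\to0$. There exists a relaxed $\mu$ quasiconvex function in $C^{1,\omega}(\mathbb R^n)$, without critical points, which is a mixture on no ball.*

*Proof* By Lemmas 1.1 and 3.1, it suffices to choose $G$ and $(\lambda_k)$ so that (11) fails for every $E_0$ and $C$.

Suppose that $n\ge3$, and put $j=\min\{3,\lfloor(n-1)/2\rfloor\}$. Let $x',x''\in\mathbb R^j$ be two disjoint groups of coordinates of $x$, and set

$$G(x)=\tfrac12\big(\|x'\|^2-\|x''\|^2\big).$$

If $h$ is convex, Lemma 3.2 applies to $h-G$ as a function of $x''$. If $h$ is concave, it applies to $G-h$ as a function of $x'$. Integrating over the other variables gives $\kappa(E_0,\lambda)\le C\beta_n(1/\lambda)$ for $\lambda\ge4$. Choose the $\lambda_k$ so that $a_k/\beta_n(1/\lambda_k)\to\infty$. Then (11) fails for $E=E_0$.

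Suppose now that $n=2$. List the open intervals with rational endpoints as $U_1,U_2,\dots$, each infinitely often. We construct continuous piecewise linear functions $s_k$ with all slopes in $(-1,1)$, starting from $s_0=0$ and $\lambda_0=2$.

At step $k$, choose an interval $J_k\subseteq U_k$, of length at most $1/\lambda_{k-1}$, on which $s_{k-1}$ is affine. Let $E_k\subset J_k$ be a concentric open interval, divided into an even number of pieces of length $\ell_k$. Define $s_k$ as follows:

- on $E_k$, it has alternating slopes $\pm1/2$, and it starts and ends at the value of $s_{k-1}$ at the center;
- on each component of $J_k\setminus E_k$, it is affine;
- outside $J_k$, it equals $s_{k-1}$.

Take $E_k$ short enough that all slopes remain in $(-1,1)$. Then take $\ell_k$ so small that $\lambda_k=\ell_k^{-4}$ satisfies

$$\lambda_k\ge2\lambda_{k-1},\qquad|E_k|\,a_k\,\lambda_k^{1/4}\ge k.\tag{14}$$

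This is possible by the assumption on $\omega$.

Since $|s_k-s_{k-1}|\le|J_k|$, the $s_k$ converge uniformly to a $1$-Lipschitz function $s$. Put $G(x)=\int_0^xs$ and $G_k(x)=\int_0^xs_k$. Then

$$|G-G_k|\le\sum_{l>k}|J_l|^2\le2\lambda_k^{-2}.$$

So replacing $G$ by $G_k$ changes $\kappa(E_k,\lambda_k)$ by $O(1/\lambda_k)$, and Lemma 3.3 gives $\kappa(E_k,\lambda_k)\le C\lambda_k^{-1/4}$. Every interval $E_0$ contains $E_k$ for infinitely many $k$. For these $k$, (11) is incompatible with (14). □

Every $C^{1,1}$ function is a mixture on each ball. Thus the condition on $\omega$ is necessary for $n\ge7$, and the resulting Hölder range $\alpha<1$ is optimal for all $n\ge5$. We have not determined the optimal range for $n=2,3,4$.

In the plane, mixtures do behave differently from superpositions: every $C^{1,\alpha}$ function with $\alpha>1/2$ is a mixture on each disc. This follows from the classical plane wave decomposition. After a cutoff, such a function $F$ belongs to $H^{3/2}(\mathbb R^2)$, and $\hat F\in L^1$. Fourier inversion in polar coordinates gives

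$$F(z)=\int_{\|e\|=1}R_e(\langle e,z\rangle)\,de,\qquad R_e(t)=c\int_{\mathbb R}\hat F(re)e^{irt}|r|\,dr.$$

Here $\int\|R_e\|_\infty\,de<\infty$, and $\int\|R_e'\|_2^2\,de=C\int|\hat F(\xi)|^2\|\xi\|^3\,d\xi<\infty$. On a bounded interval, $R_e$ is therefore a difference of two monotone functions whose supremum norms are integrable in $e$. A monotone function of $\langle e,z\rangle$ is quasiconvex, so $F$ is a mixture.

## 4 A Representation with One More Variable

A weakly convex function can also be written as $h(x,\|x\|^2)$, where $h(x,s)=f(x)+\frac\mu2(\|x\|^2-s)$ is convex and Lipschitz in $s$. This form of the decomposition does extend to relaxed quasiconvex functions. Let

$$\Pi=\{(x,s)\in X\times\mathbb R:s\ge\|x\|^2\}.$$

**Theorem 4.1** *Let $X$ be a Hilbert space, and let $f:X\to\mathbb R$ be l.s.c. and relaxed $\mu$ quasiconvex. There exists a quasiconvex function $h:\Pi\to\mathbb R$ such that $f(x)=h(x,\|x\|^2)$ and*

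$$0\le h(x,s)-h(x,s')\le4\mu(s'-s)\qquad\text{whenever }\|x\|^2\le s\le s'.$$

*If $f$ is Lipschitz, then $h$ is Lipschitz on bounded subsets of $\Pi$.*

*Proof* We first show that, for $z=(1-t)x+ty$ with $0<t<1$,

$$f(z)\le\max\{f(x),f(y)\}+\mu t\|x-y\|^2.\tag{15}$$

We may assume $f(z)>f(y)$. The mean value inequality of [12], as stated in [1, Lemma 3.1], gives $c\in[y,z)$, $c_k\to c$ and $c_k^*\in\partial f(c_k)$ with

$$\liminf\langle c_k^*,c-c_k\rangle\ge0,\qquad\liminf\langle c_k^*,z-y\rangle\ge f(z)-f(y)>0.$$

Since $x-c$ is a positive multiple of $z-y$, we have $\langle c_k^*,x-c_k\rangle>0$ for large $k$. Apply (1) at points $z_k\in[c_k,x]$ converging to $z$. Lower semicontinuity gives $f(z)\le f(x)+\mu\|x-z\|\,\|x-c\|$, which implies (15).

For $v\ge0$, define

$$H(x,v)=\inf\max_if(x_i),$$

where the infimum is over all finite convex combinations $x=\sum p_ix_i$ with $p_i>0$ and with variance $\sum p_i\|x_i-x\|^2\le v$. Then $H(x,0)=f(x)$, and $H$ is nonincreasing in $v$. We claim that

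$$H(x,v)\le H(x,v')+4\mu(v'-v)\qquad\text{for }0\le v\le v'.\tag{16}$$

Consider a combination with variance $V\in(v,v']$. Let $x_j$ be a point of it farthest from $x$, and put

$$D=\|x_j-x\|,\qquad t=\min\Big\{p_j,\ \frac{V-v}{V+D^2}\Big\}<1.$$

For $i\ne j$, replace $x_i$ by $(1-t)x_i+tx_j$ and give it the weight $p_i/(1-t)$. Give $x_j$ the weight $(p_j-t)/(1-t)$.

The barycenter is still $x$. The second moment about $x_j$, initially $V+D^2$, is multiplied by $1-t$. So the variance decreases by $t(V+D^2)$. By (15), the maximum of $f$ increases by at most $4\mu tD^2$, which is at most $4\mu$ times that decrease.

After this step, either the variance equals $v$ or one point has disappeared. Finitely many repetitions therefore reach variance $v$, with a total increase of at most $4\mu(V-v)$. This proves (16), and shows in particular that $H$ is finite.

Put $h(x,s)=H(x,s-\|x\|^2)$. The combinations admissible for $h(x,s)$ are those satisfying $\sum p_ix_i=x$ and $\sum p_i\|x_i\|^2\le s$. These conditions are linear in the weights and in $(x,s)$. Averaging two admissible combinations thus shows that $h$ is quasiconvex.

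Finally, if $f$ is $L$-Lipschitz, translating all the $x_i$ shows that $H(\cdot,v)$ is $L$-Lipschitz. Together with (16), this gives the last assertion. □
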